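\documentclass[9pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Limits of switching-curve optimality for partially collaborative servers in tandem clearing systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We examine how a flexible server should be shared by two exponential stations in tandem in order to clear them at minimum linear holding cost. With at most one dedicated server per station, and under conditions on rates and costs, a switching curve is known to be optimal even if collaborating servers lose efficiency. We show that this does not extend to more dedicated servers. In our main model there is no dedicated server upstream, there are $k$ downstream, each as fast there as the flexible one, and the rate of a team is a nondecreasing concave function of its size. Switching curves are optimal for all $k$, rates, and costs if and only if a server joining a team always adds either its whole rate or nothing. For a fixed upstream queue, the downstream queue lengths at which the flexible server must work upstream form $O(\sqrt{k})$ intervals. For suitable rates and costs this order is attained by power-law team rates, and also by team rates arbitrarily close to additive. The latter can make any sequence of assignments over the queue lengths $2,\dots,n$ uniquely optimal once $k\geq 3n(n+1)$. We also construct systems with two dedicated servers upstream, none downstream, and a flexible server that is fast downstream, whose optimal policy has no threshold in either queue length.
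\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{e} consider a Markovian line of two stations that must be emptied of its initial jobs at minimum expected linear holding cost. The stations have their own dedicated servers and share one flexible server, and several servers may work on the same job. The usual answer to such a problem is a \emph{switching curve}: for each upstream queue length, the flexible server works downstream exactly when the downstream queue is at or above a threshold. Our aim is to find out how far this answer reaches when a station has a crew of dedicated servers, as is common in manual assembly and in parallel computing, and the members of a team slow each other down.

For additive service rates (\emph{full collaboration}), switching curves were obtained by Farrar \cite{Farrar}, by Wu, Lewis, and Veatch \cite{Wu}, and by Pandelis \cite{PandelisMMOR}, \cite{PandelisPEIS}. The number of dedicated servers is immaterial in that case, since a crew acts as one fast server. Pandelis \cite{PandelisNRL} treated servers that cannot share a job. He proved a threshold structure under conditions on rates and costs, and found numerical support for it in the remaining cases. For a clearing system with parallel queues, Ahn, Duenyas, and Zhang \cite{ADZ} showed that the switching curve can slope in either direction. General methods for proving such results are surveyed by Koole \cite{Koole}. Hajek \cite{Hajek} showed that the convexity on which they rest can be lost when a two-station network is slightly generalized.

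The closest work is that of Papachristos and Pandelis \cite{PP}. They allowed at most one dedicated server per station, and let two servers on one job be slower than the sum of their rates (\emph{partial collaboration}). Their Theorem~1 gives a switching curve under three inequalities: holding a job upstream costs at least as much as downstream, the downstream dedicated server is at least as fast there as the flexible one, and the flexible server is at least as fast upstream as downstream. When there is no dedicated server upstream, their Theorem~2 needs only the second inequality. Their Theorem~5 gives a threshold for idling the upstream server when one job is upstream. They also asked whether the rate conditions are needed. Their experiments produced curves of unexpected slope and failures of a priority rule, but no instance without a switching curve was reported.

Subadditive rates appear as well in the work of Ahn and Lewis \cite{AhnLewis} on parallel queues and of Andrad\'ottir, Ayhan, and Down \cite{AAD} on throughput maximization. To describe teams of any size we use a concave speedup function, as Berg, Dorsman, and Harchol-Balter \cite{Berg} do for a single station.

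In this paper we show that the restriction to one dedicated server per station cannot be removed from the threshold results of \cite{PP}. Most of the analysis concerns systems with no dedicated server upstream and $k$ dedicated servers downstream, identical there to the flexible one. For these we identify all speedup functions under which switching curves are always optimal (Theorem~\ref{th:dich}). We then show that an arbitrarily small loss of efficiency can produce an arbitrary finite pattern of assignments if $k$ is large enough (Theorem~\ref{th:pattern}). The worst-case number of thresholds is of order exactly $\sqrt k$ (Theorem~\ref{th:order}), and power laws attain this order for suitable rates and costs (Theorem~\ref{th:power}). The counterexamples survive the addition of a slow dedicated server upstream. Finally, with two dedicated servers upstream, none downstream, and a flexible server that is fast downstream, thresholds can fail in both queue lengths (Theorem~\ref{th:up}). To our knowledge these are the first examples in this family of clearing systems for which no switching curve is optimal.

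Section II sets up the model. Section III contains the results, first for a downstream crew and then for an upstream one, and Section IV lists what remains open. The longer proofs are collected in the Appendix.

\section{Problem Formulation and Preliminaries}

Every job visits Station 1 and then Station 2, and no new jobs arrive. The state is $(x,y)$, the numbers of jobs in Stations 1 and 2, and cost accrues at rate $c(x,y)=h_1x+h_2y$, where $h_1,h_2>0$. Station $i$ has $k_i\geq0$ dedicated servers, and one flexible server may work in either station. Servers may idle and may be reassigned at any time free of charge. An idle flexible server is regarded as assigned to Station 2.

Service times are exponential, and a team of $m$ servers completes a job in Station $i$ at rate $\mu_i r(m)$. The \emph{speedup function} $r$ has $r(0)=0$, $r(1)=1$, and nonnegative, nonincreasing increments
\[
\xi(m)=r(m+1)-r(m),\qquad m\geq0 .
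\]
Full collaboration is $r(m)=m$, and no collaboration is $r(m)=\min(m,1)$. For $k_1,k_2\leq1$ and $\xi(1)>0$ we recover the model of \cite{PP} with equally fast dedicated and flexible servers.

Let $M$ be a random variable on $\{1,2,\dots,\infty\}$ with $\Prob(M>m)=\xi(m)$. Then $r(m)=\E\min(m,M)$, and every law of $M$ defines a speedup function in this way. If $n$ servers form teams of sizes $n_1,\dots,n_y$, then $\sum_j\min(n_j,M)\leq\min(n,My)$, with equality when the sizes differ by at most one. Hence an even split is fastest (cf.\ \cite{Berg}), and the largest total rate of $n$ servers facing $y\geq 1$ jobs in Station $i$ is
\begin{equation}\label{eq:rate}
\mu_i\,\E\min(n,My).
\end{equation}

Let $V(x,y)$ be the least expected cost of clearing the system. Each completion lowers $2x+y$ by one, so $V$ is determined by $V(0,0)=0$ and
\begin{equation}\label{eq:V}
V(x,y)=\min_{\rho}\frac{c(x,y)+\rho_1V(x-1,y+1)+\rho_2V(x,y-1)}{\rho_1+\rho_2},
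\end{equation}
where $\rho=(\rho_1,\rho_2)\neq(0,0)$ ranges over the finitely many feasible pairs of station rates. A policy is \emph{optimal} if it attains the minimum in every state. Put
\begin{align*}
f(x,y)&=V(x,y)-V(x-1,y+1),&&x\geq1,\ y\geq0,\\
g(x,y)&=V(x,y)-V(x,y-1),&&x\geq0,\ y\geq1.
\end{align*}
(Our $g$ has the opposite sign to that of \cite{PP}.) Then (\ref{eq:V}) is equivalent to
\begin{equation}\label{eq:opt}
c(x,y)=\max_\rho\{\rho_1f(x,y)+\rho_2g(x,y)\},
\end{equation}
with the same optimizers. For $x,y\geq1$ the definitions also give
\begin{equation}\label{eq:id}
f(x,y)-g(x,y)=f(x,y-1)-g(x-1,y+1).
\end{equation}

The next lemma is the counterpart of Lemmas 1 and 3 in \cite{PP}.
\begin{lemma}\label{lem:pos}
We have $g\geq0$. If $h_1\geq h_2$, then also $f\geq0$.
\end{lemma}
\begin{IEEEproof}
A system started in $(x,y-1)$ can imitate one started in $(x,y)$ by simulating the missing job and idling the servers assigned to it. A system started in $(x-1,y+1)$ can imitate it too, by leaving one downstream job unattended until a simulated upstream service of that job ends. The first imitation never costs more than the original, and neither does the second when $h_1\geq h_2$.
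\end{IEEEproof}

A \emph{switching-curve policy} has thresholds $t(x)\in\{1,2,\dots,\infty\}$, $x\geq1$, and assigns the flexible server to Station 1 in state $(x,y)$ if and only if $y<t(x)$. We write $a^+=\max(a,0)$ and $a^-=\min(a,0)$.

\section{The Optimal Policy}

\subsection{Several dedicated servers in Station 2}

Throughout this section $k_1=0$ and $k_2=k\geq1$. We set $s=k+1$ and choose the time unit so that $\mu_2=1$. By (\ref{eq:rate}), the rates of Station 2 without and with the flexible server are, for $y\geq1$,
\[
b_y=\E\min(k,My),\qquad B_y=\E\min(s,My).
\]
Their difference is $\beta_y=\Prob(My\geq s)=\xi(\lfloor k/y\rfloor)$. Let
\[
p_y=\frac{\beta_y}{B_y},\qquad \theta_y=\frac{b_y}{\mu_1+b_y},\qquad p_0=1,\qquad\theta_0=0 .
\]
Since $B_y\geq s\beta_y$, we have $p_y\leq1/s$ for $y\geq1$. The rate $B_y$ is piecewise linear. With $\lambda(m)=r(m)-m\xi(m)=\E[M;M\leq m]$,
\begin{equation}\label{eq:lin}
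B_y=s\xi(m)+\lambda(m)y\quad\text{if } my\leq s\leq(m+1)y .
\end{equation}

We follow \cite{PandelisPEIS} and \cite{PP} in studying a recursion that involves the positive and negative parts of a decision function. Our normalization of this function is chosen so that one recursion covers all states. For $x,y\geq1$ let
\[
D(x,y)=\mu_1\left[f(x,y)-g(x,y)\right]+\frac{\mu_1-\beta_y}{B_y}\,c(x,y),
\]
let $D(x,0)=D(0,y)=0$, and define
\begin{align}
K(x,y)={}&p_{y-1}c(x,y-1)-p_yc(x,y)\nonumber\\
&+\mu_1\left[\frac{c(x,y)}{B_y}-\frac{c(x-1,y+1)}{B_{y+1}}\right].\label{eq:K}
\end{align}
Let $U(x)=\{y\geq1:D(x,y)>0\}$. A \emph{run} of $U(x)$ is a maximal interval of consecutive integers in this set. The results rest on three lemmas, which are proved in the Appendix.

\begin{lemma}\label{lem:rec}
Let $x,y\geq1$.\\
i) If $D(x,y)>0$ (resp.\ $<0$), every optimal policy assigns the flexible server to Station 1 (resp.\ 2) in state $(x,y)$. If $D(x,y)=0$, both assignments are optimal.\\
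ii) $\mu_1f(x,y)=p_yc(x,y)+D(x,y)^-+\theta_yD(x,y)^+$.\\
iii) The decision function satisfies
\begin{align}
D(x,y)={}&K(x,y)+D(x,y-1)^-+\theta_{y-1}D(x,y-1)^+\nonumber\\
&+(1-\theta_{y+1})D(x-1,y+1)^+.\label{eq:rec}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:mono}
Let $x,y\geq1$.\\
i) $D(x+1,y)\geq D(x,y)$. In particular $U(x)\subseteq U(x+1)$.\\
ii) If $\mu_1(h_1-h_2)>h_2$, then $D(x,y)>0$.
\end{lemma}

\begin{lemma}\label{lem:runs}
Let $J$ be a run of $U(x)$.\\
i) $K(x',y)>0$ for some $y\in J$ and some $1\leq x'\leq x$.\\
ii) If $J$ has a largest element $y$, then $K(x,y+1)<0$.
\end{lemma}

By Lemma~\ref{lem:mono}(i), there is always a threshold in the upstream queue length in this model. What can fail is the threshold in the downstream queue length. Two of our constructions use a fast upstream service, so we record the corresponding limit. Take $h_1=h$ and $h_2=1$. As $\mu_1\to\infty$ we have $\theta_y\to0$, and induction in (\ref{eq:rec}) gives $D(1,y)/\mu_1\to\Delta_y$, where $\Delta_0=0$ and
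\begin{equation}\label{eq:Delta}
\Delta_y=\ell_y+\Delta_{y-1}^-,\qquad \ell_y=\frac{h+y}{B_y}-\frac{y+1}{B_{y+1}} .
\end{equation}
If $y$ and $y+1$ both lie in $[s/(m+1),s/m]$, then (\ref{eq:lin}) yields
\begin{equation}\label{eq:ell}
B_yB_{y+1}\ell_y=\lambda(m)h(y+1)-(1-h)s\xi(m).
\end{equation}

Our first theorem divides the speedup functions into those that guarantee a switching curve and those that do not.

\begin{theorem}\label{th:dich}
Assume $k_1=0$.\\
i) If every increment $\xi(m)$ equals 0 or 1, then for all $k,\mu_1,h_1,h_2$ a switching-curve policy with nondecreasing $t(x)$ is optimal.\\
ii) Suppose that $0<\xi(m)<1$ for some $m$. Let $k\geq3m(m+1)$, or just $k\geq3$ if $m=1$. Then there are costs $h_1<h_2$ such that, for all sufficiently large $\mu_1$, no switching-curve policy is optimal.
\end{theorem}
\begin{IEEEproof}
For part (i), by Lemmas~\ref{lem:rec}(i) and \ref{lem:mono}(i) it is enough to show that no run of $U(x)$ starts above 1. By Lemma~\ref{lem:mono}(ii) we may assume $\mu_1(h_1-h_2)\leq h_2$. Here $M$ is a constant. Let $y_0=\lfloor k/M\rfloor$. For $1\leq y\leq y_0$ we have $p_y=0$ and $B_y=My$, so for $1\leq y<y_0$
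\[
K(x,y)\geq\frac{\mu_1h_1}{M}\left[\frac xy-\frac{x-1}{y+1}\right]>0,
\]
and $D(x,y)>0$ follows from (\ref{eq:rec}) by induction on $y$. A run that starts above 1 therefore lies in the range $y>\max(y_0,1)$. In this range $B_y=s$ and $p_{y-1}\leq p_y=1/s$, so $sK(x',y)\leq\mu_1(h_1-h_2)-h_2\leq0$ for every $x'$. This contradicts Lemma~\ref{lem:runs}(i).

For part (ii), note that $\lambda(m)\geq\Prob(M\leq m)>0$, and that $[s/(m+1),s/m]$ contains three consecutive integers $j,j+1,j+2$. By (\ref{eq:Delta}), $\Delta_j$ is continuous and strictly increasing in $h$. At $h=0$, (\ref{eq:ell}) gives $\Delta_j\leq\ell_j<0$. At $h=1$ all $\ell_y$ are nonnegative, so $\Delta_j=\ell_j>0$. Hence $\Delta_j=0$ at some $h^*\in(0,1)$. At this point $\ell_j=-\Delta_{j-1}^-\geq0$. The right side of (\ref{eq:ell}) is strictly increasing in $y$, so $\Delta_{j+1}=\ell_{j+1}>0$. For $h$ slightly below $h^*$ we get $\Delta_j<0<\Delta_{j+1}$, and thus $D(1,j)<0<D(1,j+1)$ for large $\mu_1$. By Lemma~\ref{lem:rec}(i), no switching-curve policy is optimal.
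\end{IEEEproof}

Full collaboration and no collaboration both fall under part (i). Every pair rate $r(2)$ strictly between 1 and 2 falls under part (ii) as soon as $k\geq3$. The mechanism can be read from (\ref{eq:lin}) and (\ref{eq:ell}). Sending a job downstream splits up teams and so speeds up Station 2. Along one linear piece of $B_y$ this gain in speed is constant, while the number of jobs that benefit from it grows with $y$. A longer downstream queue can therefore be a reason to leave Station 2. For some speedup functions two dedicated servers are enough.

\begin{example}\label{ex:two}
Let $k=2$, $r(2)=3/2$, $r(3)=2$, $\mu_1=10$, $h_1=5$, and $h_2=9$. Then $V(0,y)=4.5,\ 11.7,\ 20.7,\ 32.7$ for $y=1,\dots,4$, and $V(1,0)=5$. The two assignments give the following values in (\ref{eq:V}).
\begin{center}
\begin{tabular}{c|cc|c}
State & Station 1 & Station 2 & Optimal\\ \hline
$(1,1)$ & $277/23\approx12.04$ & $12$ & 2\\
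$(1,2)$ & $127/6\approx21.17$ & $21.2$ & 1\\
$(1,3)$ & $301/9\approx33.44$ & $191/6\approx31.83$ & 2
\end{tabular}
\end{center}
If one dedicated server is removed, Theorem~2(i) of \cite{PP} applies and a switching curve is optimal.
\end{example}

These examples have $h_1<h_2$. One might hope to recover some structure by assuming $h_1\geq h_2$ and nearly additive rates. The next theorem, proved in the Appendix, shows that the assignments at $y=2,\dots,n$ can then still be prescribed freely.

\begin{theorem}\label{th:pattern}
Assume $k_1=0$ and $h_1=h_2$. Let $x\geq1$, $n\geq2$, $S\subseteq\{2,\dots,n\}$, $k\geq3n(n+1)$, and $\varepsilon>0$. There exist a rate $\mu_1>\mu_2$ and a speedup function with $r(m)\geq(1-\varepsilon)m$ for all $m$ such that $D(x,y)>0$ for $y\in S\cup\{1\}$ and $D(x,y)<0$ for all other $y\geq1$.
\end{theorem}

The quadratic number of servers in Theorem~\ref{th:pattern} is necessary. Let $N(k)$ be the largest number of runs of $U(x)$ over all $r,\mu_1,h_1,h_2$, and $x$.

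\begin{theorem}\label{th:order}
For $k_1=0$ and every $k\geq1$,
\[
\sqrt{k/12}-1\leq N(k)\leq6\sqrt k+3 .
\]
\end{theorem}
\begin{IEEEproof}
Let $n=\lfloor\sqrt{k/3}\rfloor-1$. If $n\geq2$, Theorem~\ref{th:pattern} with $S$ the set of odd numbers in $\{2,\dots,n\}$ gives at least $n/2\geq\sqrt{k/12}-1$ runs. If $n<2$, the claimed lower bound is less than 1, and $N(k)\geq1$ by Lemma~\ref{lem:mono}(ii).

For the upper bound, divide the positive integers into \emph{blocks}, the maximal intervals on which $\lfloor k/y\rfloor$ is constant. This function takes at most $\sqrt k$ values for $y\leq\sqrt k$ and at most $\sqrt k+1$ values for $y>\sqrt k$. Hence there are $L\leq2\sqrt k+1$ blocks. The last one is infinite, so they have at most $2L-1$ endpoints. If $y-1$, $y$, and $y+1$ lie in the block with value $m$, then (\ref{eq:lin}) and (\ref{eq:K}) give, with $\xi=\xi(m)$ and $\lambda=\lambda(m)$,
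\begin{multline}\label{eq:poly}
B_{y-1}B_yB_{y+1}K(x,y)=\xi(\lambda h_1x-h_2s\xi)B_{y+1}\\
+\mu_1\left[\lambda h_1(x+y)+(h_1-h_2)s\xi\right]B_{y-1}.
\end{multline}
The right side is nondecreasing in $x$. It is convex in $y$, being a polynomial of degree at most two in which $y^2$ has coefficient $\mu_1h_1\lambda^2$.

Extend each finite run of $U(x)$ by the integer that follows it. The extended runs are disjoint, so at most $2L-1$ of them contain an endpoint of a block. Any other lies in the interior of one block. By Lemma~\ref{lem:runs} and the monotonicity of (\ref{eq:poly}) in $x$, it contains points $y<y'$ with $K(x,y)>0>K(x,y')$. Two such runs in one block would make a convex function take the signs $-,+,-$ in this order, which is impossible. Allowing for one infinite run, we count at most $(2L-1)+L+1=3L$ runs.
\end{IEEEproof}

The speedup function of Theorem~\ref{th:pattern} is tailored to $k$ and $S$. The worst order is also reached by a fixed and familiar one, as we prove in the Appendix.

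\begin{theorem}\label{th:power}
Assume $k_1=0$, $r(m)=m^\gamma$ with $0<\gamma<1$, and $h_1=\gamma h_2$. There is $C_\gamma>0$ with the following property. If $k$ is sufficiently large, and $\mu_1$ is sufficiently large given $k$, then every optimal policy changes the assignment of the flexible server at least $C_\gamma\sqrt k$ times along the states $(1,y)$, $y\geq1$.
\end{theorem}

\begin{remark}\label{rem:slow}
Add to Station 1 a dedicated server of rate $\nu_1$, whose joint rate with the flexible server on one job lies in $(\mu_1,\mu_1+\nu_1]$, as in \cite{PP}. Induction in (\ref{eq:V}) shows that, as $\nu_1\to0$, each $V(x,y)$ tends to its value without this server. Strictly suboptimal assignments in any finite set of states thus remain so for small $\nu_1>0$. In particular, the assignments prescribed in Theorem~\ref{th:pattern} for $y\leq n$ occur with dedicated servers in both stations and with all three inequalities of Theorem~1 in \cite{PP} satisfied.

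The threshold for idling in Theorem~5 of \cite{PP} does not extend either. In the proof of Theorem~\ref{th:dich}(ii), Lemma~\ref{lem:rec}(ii) gives $f(1,j)\to\Delta_j<0$ as $\mu_1\to\infty$, and $f(1,j+1)>0$ for large $\mu_1$. For large $\mu_1$ and then small $\nu_1$, (\ref{eq:opt}) shows that the added server idles in state $(1,j)$ and works in state $(1,j+1)$.
\end{remark}

\subsection{Two dedicated servers in Station 1}

In the preceding examples the assignment alternates among states in which servers share jobs, so that the available rates change with $y$. We now show that it can also alternate among states with identical rates. We place both dedicated servers of a three-server system upstream, and allow only pairs to collaborate. When $x\geq3$ every server in Station 1 can have its own job, and the largest feasible rates do not depend on the state as long as $y\geq1$.

\begin{theorem}\label{th:up}
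Assume $k_1=2$, $k_2=0$, $\mu_1=1$, and $r(2)=r(3)=1+\xi$ with $3/4\leq\xi<1$. For every sufficiently large integer $Y$ there exist $h_1>h_2$ and $\mu_2>\mu_1$, with $\mu_1(h_1-h_2)<\mu_2h_2$, such that every optimal policy assigns the flexible server as follows.\\
i) In state $(3,y)$, to Station 1 for $y\leq Y-3$, to Station 2 for $y=Y$, to Station 1 for $y=Y+3$, and to Station 2 for all sufficiently large $y$.\\
ii) In states $(2,Y+3)$ and $(4,Y+3)$, to Station 2.
\end{theorem}

The proof is in the Appendix. The state $(3,Y+3)$ has states with the opposite assignment above it, below it, and on both sides. The optimal policy therefore has no threshold in either queue length, in either direction. With full collaboration, the inequality $\mu_1(h_1-h_2)<\mu_2h_2$ would give strict priority to Station 2 \cite{PandelisPEIS}, \cite{PP}.

The construction needs a large $\mu_2$, so it does not satisfy the condition $\mu_1\geq\mu_2$ of Theorem~3 in \cite{PP}. What it limits is the numerical finding of that paper that a switching curve persists when the rate conditions are dropped.

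\section{Conclusion}

The switching-curve results for partially collaborative servers depend on there being at most one dedicated server per station. Placing two in either station and none in the other already allows counterexamples. With $k$ identical dedicated servers downstream and none upstream, a switching curve is guaranteed for all $k$ only if each team member contributes fully or not at all, and the worst-case number of thresholds is of order $\sqrt k$. We have not proved an upper bound on this number when there are dedicated servers upstream. Our results concern exact optimality, and the cost of using the best switching curve in place of an optimal policy also remains to be determined.

\appendix

\section*{Proof of Lemma~\ref{lem:rec}}

Define $F=\mu_1f-p_yc$ for $x\geq1$, $y\geq0$, and $G=\mu_1(c/B_y-g)$ for $x\geq0$, $y\geq1$, all functions being evaluated at $(x,y)$. When one station is empty, (\ref{eq:opt}) gives $F(x,0)=G(0,y)=0$.

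For $x,y\geq1$ we have $D=F+G$. Since $g\geq0$ and $\rho_1\in\{0,\mu_1\}$, (\ref{eq:opt}) reads $c=\max\{\mu_1f+b_yg,\,B_yg\}$, that is,
\[
0=\max\{F-b_yG/\mu_1,\ -B_yG/\mu_1\}.
\]
The two entries belong to Stations 1 and 2, respectively. Either $G>0$ and $F=b_yG/\mu_1$, or $G=0$ and $F\leq0$. This proves (i) and shows that
\[
F=D^-+\theta_yD^+,\qquad G=(1-\theta_y)D^+ .
\]
The first identity is (ii). Substituting (\ref{eq:id}) in the definition of $D$ gives
$D(x,y)=K(x,y)+F(x,y-1)+G(x-1,y+1)$, which is (iii).

\section*{Proof of Lemma~\ref{lem:mono}}

For $y\geq1$ we have $\min(1,My/k)\leq\min(1,M(y+1)/s)$. Indeed, $y/k\leq(y+1)/s$ if $y\leq k$, and both sides equal 1 otherwise. Taking expectations,
\begin{equation}\label{eq:ratio}
b_y/B_{y+1}\leq k/s .
\end{equation}
Let $u_y=1/s-p_y$ for $y\geq0$, and $z_y=u_y+\mu_1(1/B_y-1/B_{y+1})$ for $y\geq1$. Then $u_0<0$. For $y\geq1$ we have $u_y=b_y/B_y-k/s\geq0$, so (\ref{eq:ratio}) gives $b_y(1/B_y-1/B_{y+1})\geq u_y$. Consequently
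\begin{equation}\label{eq:z}
\theta_yz_y\geq u_y\geq0,\qquad y\geq1 .
\end{equation}
In this notation (\ref{eq:K}) becomes
\begin{equation}\label{eq:K2}
K(x,y)=z_yc(x,y)-u_{y-1}c(x,y-1)+\frac{\mu_1(h_1-h_2)}{B_{y+1}}-\frac{h_2}{s}.
\end{equation}

For part (i) we prove $D(x+1,y)-D(x,y)\geq h_1z_y$ for $x,y\geq1$ by induction on $2x+y$. Replace $x$ by $x+1$ in (\ref{eq:rec}). The term $K$ changes by $h_1(z_y-u_{y-1})$. The sum of the next two terms changes by at least $h_1u_{y-1}$. For $y=1$ this holds because the sum is zero and $u_0<0$. For $y\geq2$ it follows from the induction hypothesis and (\ref{eq:z}), because $t\mapsto t^-+\theta_{y-1}t^+$ has slope at least $\theta_{y-1}$. The last term does not decrease, by the induction hypothesis if $x\geq2$ and because $D(0,y+1)=0$ if $x=1$. Adding the three changes proves the claim.

For part (ii) we prove $D(x,y)>z_yc(x,y)$ by induction on $y$. Since $B_{y+1}\leq s$, the last two terms of (\ref{eq:K2}) have a positive sum. The two middle terms of (\ref{eq:rec}) add up to at least $u_{y-1}c(x,y-1)$. This follows from $u_0<0$ if $y=1$, and from the induction hypothesis and (\ref{eq:z}) otherwise. The last term of (\ref{eq:rec}) is nonnegative, which completes the induction.

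\section*{Proof of Lemma~\ref{lem:runs}}

Let $x'\geq1$ be the smallest index for which $U(x')$ meets $J$, and let $y$ be the smallest element of $U(x')\cap J$. Then $x'\leq x$. An integer adjacent to $J$ is not in $U(x)$, so by Lemma~\ref{lem:mono}(i) it is in neither $U(x')$ nor $U(x'-1)$, where $U(0)=\emptyset$. Together with the choice of $x'$ and $y$, this gives $D(x',y-1)\leq0$ and $D(x'-1,y+1)\leq0$. By (\ref{eq:rec}), $K(x',y)\geq D(x',y)>0$, which proves (i).

If $y$ is the largest element of $J$, then (\ref{eq:rec}) gives
\[
0\geq D(x,y+1)\geq K(x,y+1)+\theta_yD(x,y)>K(x,y+1),
\]
which proves (ii).

\section*{Proof of Theorem~\ref{th:pattern}}

Take $h_1=h_2=1$. We give $B_y$ a breakpoint near each of $3,\dots,n+1$, and then choose its slopes. For $j=2,\dots,n$ let $m_j=\lfloor s/(j+1)\rfloor\geq3n$, and write
\[
s/m_j=j+1+\tau_j,\qquad 0\leq\tau_j\leq j/m_j\leq1/3 .
\]
Given positive weights $w_2,\dots,w_n$ and a small $\delta>0$, let the law of $M$ put mass $\delta w_j/m_j$ at $m_j$ for each $j$, and the remaining mass at $\infty$. Set $w_j=\tau_j=0$ for all other $j$. Then
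\[
B_y=s-\delta\sum_jw_j(j+1+\tau_j-y)^+,
\]
so that $B_{y+1}-B_y=\delta e_y$, where
\begin{equation}\label{eq:e}
e_y=\tau_{y-1}w_{y-1}+\sum_{j\geq y}w_j .
\end{equation}

Let $\sigma_y=1$ for $y\in S\cup\{1\}$ and $\sigma_y=-1$ otherwise. We claim that for small $\eta>0$ there are positive weights such that
\begin{equation}\label{eq:target}
(x+y)e_y-1=\eta(\sigma_y-\sigma_{y-1}^-),\qquad 2\leq y\leq n,
\end{equation}
and
\begin{equation}\label{eq:neg}
(x'+y)e_y<1\quad\text{for all }(x',y)\in Q,
\end{equation}
where $Q=\{(x',y):1\leq x'<x,\ y\geq2\}\cup\{(x,y):y>n\}$.

Equation (\ref{eq:target}) prescribes $e_2,\dots,e_n$, and (\ref{eq:e}) then determines the weights through the triangular system
\begin{align*}
(1-\tau_y)w_y&=e_y-e_{y+1}-\tau_{y-1}w_{y-1},\qquad 2\leq y<n,\\
w_n&=e_n-\tau_{n-1}w_{n-1}.
\end{align*}
First take $\eta=0$. For $2\leq y<n$, the difference $e_y-e_{y+1}$ equals $d_y=1/[(x+y)(x+y+1)]$, and $d_y>d_{y-1}/2$ for $y\geq3$. Starting from $w_1=0$ and using $\tau_y\leq(1-\tau_y)/2$, we obtain by induction $0<(1-\tau_y)w_y\leq d_y$ and $\tau_yw_y\leq d_y/2$ for $2\leq y<n$. It follows that $0<w_n\leq1/(x+n)$. Condition (\ref{eq:neg}) is clear for $y\leq n$. It holds for $y=n+1$ because $e_{n+1}=\tau_nw_n\leq1/[3(x+n)]$, and for larger $y$ because $e_y=0$. Only finitely many of these strict inequalities depend on $\eta$, so they persist for small $\eta>0$. This proves the claim, and we fix such an $\eta$.

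Now put $\mu_1=s/\delta$ and let $\delta\to0$. Eventually $\mu_1>1$ and $r(m)\geq m\Prob(M=\infty)\geq(1-\varepsilon)m$ for all $m$. For $y\geq1$ we have $B_y\to s$, $p_y\to1/s$, and $\theta_y\to0$. Thus (\ref{eq:K}) gives
\begin{equation}\label{eq:Klim}
sK(x',y)\to(x'+y)e_y-1,\qquad y\geq2 .
\end{equation}
For $y>s$ we have $K(x',y)=-1/s$ exactly, so by (\ref{eq:neg}) $K$ is negative on all of $Q$ once $\delta$ is small. Moreover, $K(x',1)$ stays bounded, and $K(x',1)\geq x'-(x'+1)/s>0$.

We treat $x'=1,\dots,x$ in turn. Suppose that $D(x'-1,y)\leq0$ for all $y\geq2$ when $\delta$ is small, which is true for $x'=1$. The last term of (\ref{eq:rec}) then vanishes at every state $(x',y)$. Hence $D(x',1)=K(x',1)>0$ and $D(x',2)=K(x',2)+o(1)$. If $x'<x$, then $D(x',2)$ has a negative limit, and (\ref{eq:rec}) gives $D(x',y)<0$ for all $y\geq2$ when $\delta$ is small. This carries the supposition to the next value of $x'$.

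For $x'=x$, induction on $y$ with (\ref{eq:rec}), (\ref{eq:target}), and (\ref{eq:Klim}) gives $sD(x,y)\to\eta\sigma_y$ for $2\leq y\leq n$. The limit of $sD(x,n+1)$ is at most $(x+n+1)e_{n+1}-1<0$. Since $K<0$ on $Q$, we get $D(x,y)<0$ for all $y>n$ when $\delta$ is small. Every sufficiently small $\delta$ therefore has the required properties.

\section*{Proof of Theorem~\ref{th:power}}

We use (\ref{eq:Delta}) with $h=\gamma$. Let $I=[2\sqrt s,3\sqrt s]$. We find a constant $L$, depending only on $\gamma$, such that for large $s$ any $L$ consecutive integers in $I$ include one with $\Delta_y<0$ and one with $\Delta_y>0$. For large $\mu_1$, $D(1,y)$ has the same signs at these finitely many points. Since $I$ contains at least $\lfloor\sqrt s/L\rfloor$ disjoint groups of $L$ consecutive integers, the theorem then follows from Lemma~\ref{lem:rec}(i).

We first locate negative values. Let $n$ be an integer with $2\leq n\leq\sqrt s/2$, and let $m=n-1$. The binomial series of $1-(1-1/n)^\gamma$ has positive terms, so
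\begin{align*}
\xi(m)&\geq\gamma n^{\gamma-1}\left(1+\frac{1-\gamma}{2n}\right),\\
0<\lambda(m)=n^\gamma-n\xi(m)&\leq(1-\gamma)n^\gamma\left(1-\frac{\gamma}{2n}\right).
\end{align*}
Therefore
\[
\frac{(1-\gamma)s\xi(m)}{\gamma\lambda(m)}\geq\frac sn\left(1+\frac1{2n}\right)\geq\frac sn+2 .
\]
For $y=\lceil s/n\rceil$ we have $y+1<s/n+2\leq s/m$. Hence (\ref{eq:ell}) applies and gives $\Delta_y\leq\ell_y<0$. For large $s$, every subinterval of $I$ of length 10 contains a point $s/n$ with $n$ as above. Any 11 consecutive integers in $I$ thus include one with $\Delta_y<0$.

We next locate positive values. Let $\bar r(v)=\E\min(v,M)$ be the linear interpolation of $r$, so that $B_y=y\bar r(s/y)$. By concavity $\bar r(v)\leq v^\gamma$, and we may write
\[
y/B_y=(y/s)^\gamma+\epsilon_y,\qquad\epsilon_y\geq0 .
\]
Substitution in (\ref{eq:Delta}) gives $\ell_y\geq\omega_y+\epsilon_y-\epsilon_{y+1}$, where
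\[
\omega_y=\frac{y^\gamma+\gamma y^{\gamma-1}-(y+1)^\gamma}{s^\gamma}
\geq\frac{\gamma(1-\gamma)}{2s^\gamma}(y+1)^{\gamma-2}.
\]
By induction $\Delta_y\geq-\epsilon_{y+1}$ for all $y\geq0$. If $\Delta_y\leq0$ for $y=i,\dots,j$, it follows that
\begin{equation}\label{eq:window}
0\geq\Delta_j=\Delta_{i-1}^-+\sum_{y=i}^j\ell_y\geq\sum_{y=i}^j\omega_y-\epsilon_{j+1}.
\end{equation}
The interpolation error $v^\gamma-\bar r(v)$ is $O(v^{\gamma-2})$ as $v\to\infty$, so $1/\bar r(v)-v^{-\gamma}=O(v^{-\gamma-2})$. For $y\in I$, both $y$ and $s/y$ are of order $\sqrt s$. Thus there are $C_1,C_2>0$, depending only on $\gamma$, such that for large $s$
\[
\omega_y\geq C_1s^{-1-\gamma/2},\qquad\epsilon_{y+1}\leq C_2s^{-1-\gamma/2},\qquad y\in I .
\]
For $i,j\in I$, (\ref{eq:window}) then forces $j-i+1\leq C_2/C_1$. Any integer $L>\max(10,C_2/C_1)$ has the required property.

\section*{Proof of Theorem~\ref{th:up}}

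Write $h_1=h>1$, $h_2=1$, and $\mu_2=\mu$. Let $a_x$ and $A_x$ be the rates of Station 1 without and with the flexible server. Then $(a_x,A_x)$ equals $(1+\xi,1+\xi)$ for $x=1$, $(2,2+\xi)$ for $x=2$, and $(2,3)$ for $x\geq3$. Let $q_x=\mu/(\mu+a_x)$, $\pi_x=1-a_x/A_x$, and $\pi_0=1$. Thus $\pi_1=0$, $\pi_x=1/3$ for $x\geq3$, and
\[
p:=\pi_2=\frac{\xi}{2+\xi}\in\left[\frac3{11},\frac13\right),\qquad\delta:=\frac13-p>0 .
\]

We first derive the analogue of Lemma~\ref{lem:rec}. Put $\tilde F=\mu(f-c/A_x)$ and $\tilde G=\pi_xc-\mu g$, so that $\tilde F(x,0)=\tilde G(0,y)=0$. For $x,y\geq1$ put $\tilde D=\tilde F+\tilde G$, and let $\tilde D(x,0)=0$. By Lemma~\ref{lem:pos}, (\ref{eq:opt}) reads $c=\max\{A_xf,\,a_xf+\mu g\}$, that is,
\[
0=\max\{A_x\tilde F/\mu,\ a_x\tilde F/\mu-\tilde G\}.
\]
Either $\tilde F=0\leq\tilde G$, or $\tilde F<0$ and $\tilde G=a_x\tilde F/\mu$. Hence Station 1 (resp.\ 2) is the only optimal assignment when $\tilde D>0$ (resp.\ $<0$), and
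\[
\tilde F=q_x\tilde D^-,\qquad\tilde G=\tilde D^++(1-q_x)\tilde D^- .
\]
From (\ref{eq:id}) we obtain
\begin{equation}\label{eq:recup}
\tilde D(x,y)=H_x(y)+q_x\tilde D(x,y-1)^-\leq H_x(y),
\end{equation}
where
\begin{align*}
H_x(y)={}&\pi_xc(x,y)-\pi_{x-1}c(x-1,y+1)\\
&-\mu/A_x+\tilde G(x-1,y+1).
\end{align*}
Since $H_1(y)=-(y+1)-\mu/a_1<0$, we have $\tilde D(1,y)<0$ for $y\geq1$, and induction on $y$ gives $\tilde G(1,y)=q_1^y-y-1$.

The quantity $13p-3-6p^2$ is positive on $[3/11,1/3)$. Choose
\[
h=\frac{3(1-p)^2Y+2-3p(1-p)}{13p-3-6p^2},
\]
\[
\mu=3(1-2p)h-3p+3\delta Y .
\]
As $Y\to\infty$, both $h$ and $\mu-h=6\delta h-3p+3\delta Y$ tend to infinity. The inequalities in the statement thus hold for large $Y$, and $q_x\to1$. Using $1/A_2=(1-p)/2$, substitution gives
\begin{align}
H_2(y)&=(1-p)(Y-y)-1+q_1^{y+1},\label{eq:H2}\\
H_3(y)&=\delta(y-Y)+\tilde G(2,y+1),\label{eq:H3}\\
H_4(y)&=(h-1-\mu)/3+\tilde G(3,y+1).\label{eq:H4}
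\end{align}
Below, $o(1)$ refers to $Y\to\infty$ with $\xi$ fixed.

Consider $x=2$. For $1\leq y\leq Y-2$, (\ref{eq:H2}) is positive, so $\tilde G(2,y)=\tilde D(2,y)=H_2(y)$. For $y\geq Y$ it is negative, so $\tilde D(2,y)<0$ and $\tilde G(2,y)<0$. This settles the state $(2,Y+3)$. For $Y-1\leq y\leq Y+4$, (\ref{eq:recup}) and (\ref{eq:H2}) bound $\tilde D(2,y)$ below by a constant independent of $Y$. Hence $\tilde G(2,y)\geq-o(1)$ for these $y$.

Consider $x=3$. For $y=Y-i\geq1$ with $i\geq3$,
\[
H_3(y)>-\delta i+(1-p)(i-1)-1=\tfrac23i+p-2>0,
\]
so $\tilde D(3,y)>0$ for $1\leq y\leq Y-3$. Next, $\tilde D(3,Y)\leq H_3(Y)=\tilde G(2,Y+1)<0$. For $-2\leq i\leq3$, (\ref{eq:recup}) and (\ref{eq:H3}) give
\[
\tilde D(3,Y+i)\geq\delta i+\tilde D(3,Y+i-1)^--o(1).
\]
Starting from $\tilde D(3,Y-3)>0$, the six successive lower bounds are $-2\delta$, $-3\delta$, $-3\delta$, $-2\delta$, $0$, and $3\delta$, each up to $o(1)$. Thus $\tilde D(3,Y+3)>0$ for large $Y$.

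To finish part (i), fix $Y$ and let $y\to\infty$. For $y>Y$, (\ref{eq:recup}) gives
\[
\tilde G(2,y)=(1-q_2)H_2(y)+q_2\tilde G(2,y-1).
\]
Since $H_2(y)+(1-p)y$ is bounded in $y$ and $q_2<1$, the sequence $\tilde G(2,y)+(1-p)y$ is bounded too. Therefore $H_3(y)/y\to\delta-(1-p)=-2/3$, and $\tilde D(3,y)<0$ for all large $y$.

Finally, $\tilde D(3,Y+4)\leq H_3(Y+4)<4\delta$, so $\tilde G(3,Y+4)<4\delta$. By (\ref{eq:H4}),
\[
\tilde D(4,Y+3)<(h-1-\mu)/3+4\delta,
\]
which is negative for large $Y$. This completes part (ii).

\end{document}
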